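\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dev}{dev}

\title{Approximating the all-policy metric in reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representation that serves an agent throughout learning should keep two states close only if every policy gives them similar values. The smallest metric with this property was introduced by Le Lan, Bellemare and Castro, who left its complexity open and approximated it by sampling policies. We show that this metric is NP-hard to approximate within any constant factor. Its topology can nevertheless be recovered in polynomial time, with a H\"older modulus that does not depend on the number of states. Our algorithm rounds a semidefinite program over successor features of the uniform policy, and returns a short list of policies that stands in for all policies. With $m$ actions and episodes of length $T$, it achieves an approximation factor $m^{O(T)}$, and we prove that $m^{\Omega(T)}$ is necessary unless $\mathrm P=\mathrm{NP}$. In discounted problems its H\"older exponent is optimal up to a logarithm of the effective horizon. The same bounds on the exponent hold for finding a state aggregation that preserves all Q-functions. The underlying characterization of the topology is valid on arbitrary state spaces.
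\end{abstract}

\section{Introduction}

An agent that shares predictions between similar states needs a notion of similarity that remains valid as its policy changes. The safest choice is to call two states close when no policy can tell them apart by their values. \citet{lelan} formalized this as
\[
d_\forall(s,t)=\sup_{\pi}\max_{a}|Q^\pi(s,a)-Q^\pi(t,a)|,
\]
which they denote $d_{\Delta_\forall}$ and we call the \emph{all-policy metric}. It is the smallest metric under which every Q-function is 1-Lipschitz, the kind of assumption used for exploration by \citet{pazis}. Its kernel is the $Q^\pi$-irrelevance abstraction of \citet{li}. \citeauthor{lelan} enter its complexity in their taxonomy as ``NP-hard?'', and in experiments they replace it by a maximum over sampled extremal policies.

A small example shows why this metric is hard to replace. Let $s$ and $t$ each lead uniformly at random to a separate group of $N$ states. In each of these $2N$ states, the agent chooses between two absorbing states, of values $1$ and $0$. A policy that chooses well in one group and badly in the other gives $d_\forall(s,t)=\gamma^2$. Yet $s$ and $t$ have the same optimal values, and their bisimulation distance \citep{ferns} is zero. Sampling does not help either. By Hoeffding's inequality, a uniformly random extremal policy separates them by more than $\epsilon$ with probability at most $2e^{-N\epsilon^2}$. The policies that matter coordinate their choices over many states, and in general over many steps.

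In this paper we show how to find such policies efficiently, with a loss that is independent of the number of states. We also show that this loss is close to the best possible.

\section{Overview}

We write $m$ for the number of actions and $H=1/(1-\gamma)$ for the effective horizon.

Our first contribution describes the topology of $d_\forall$ using a single policy (Theorem~\ref{thm:topology}). On any state space, $d_\forall$ is H\"older equivalent to a distance between successor features of the uniform policy, maximized over a family of auxiliary rewards that has a convex description. The closest earlier work is by \citet{weisz}. In episodic MDPs with linear Q-functions, they show that a function dominated by the action gaps on one stage can be synthesized from pairs of policies. We use this device, and borrow their word ``admissible''. While their condition refers to the gaps of unknown policies and their bounds depend on the feature dimension, our condition is a semidefinite constraint and our bounds involve no dimension. We also allow cycles, where a stationary policy cannot be edited one stage at a time.

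Our second contribution is an algorithm (Theorem~\ref{thm:alg}). In polynomial time it finds at most $|\cS|^2$ deterministic policies whose value differences control those of all policies. The algorithm of \citet{alon}, based on Grothendieck's inequality, approximates bilinear forms over signs. A difference of values has a degree that grows with the horizon, and we show that the Markov property lets their rounding be applied repeatedly. We know of no earlier approximation of $d_\forall$ with a guarantee independent of the number of states.

Finally, we prove lower bounds (Theorem~\ref{thm:hard}) and transfer both results to state aggregation (Corollary~\ref{cor:agg}). \citet{bellemare} showed that exactly maximizing a general signed combination of values is NP-hard. Related hardness results concern matching two reachability probabilities with one memoryless deterministic scheduler \citep{gerlach}, and differences of action values under model uncertainty \citep{song}. Our bounds apply to a single pair of states and quantify how the approximation must degrade with the horizon.

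\section{Background}

An MDP has a measurable state space $\cS$, a finite set $\cA$ of $m\ge2$ actions, a transition kernel $P$, a discount $\gamma\in(0,1)$ and a measurable reward function. We scale rewards to $[0,1-\gamma]$, so that $V^\pi$ and $Q^\pi$ take values in $[0,1]$. Let $\Pi$ be the set of measurable stationary policies and $u$ the uniform policy.

An MDP has \emph{depth} $T$ if its states split into layers $\cS_1,\dots,\cS_{T+1}$ such that transitions from the first $T$ layers lead to later layers, and states in $\cS_{T+1}$ are absorbing with rewards independent of the action. In computational statements, the MDP is finite and given by tables of rational numbers.

\subsection{Metrics and their topologies}

We use \emph{metric} to include pseudo-metrics. Each set of policies $\Pi'$ defines a metric
\[
d_{\Pi'}(s,t)=\sup_{\pi\in\Pi'}\max_a|Q^\pi(s,a)-Q^\pi(t,a)|\le d_\forall(s,t).
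\]
If also $d_\forall\le C\,d_{\Pi'}^{\,\alpha}$, then the two metrics induce the same topology, and every $Q^\pi$ is H\"older continuous with respect to $d_{\Pi'}$. On a finite space, the topology only records which distances vanish. We therefore require $C$ and $\alpha$ to be independent of $\cS$, so that the comparison keeps its content as the space grows.

\subsection{Successor features}

A \emph{cumulant} is a bounded measurable map $z:\cS\to\mathbb R^N$, for any finite $N$. Its successor features under the uniform policy \citep{dayan,barreto} are
\[
\Psi z(s,a)=\E\Big[\sum_{i\ge1}\gamma^i z(s_i)\ ;\ s_0=s,\ a_0=a,\ a_i\sim u\text{ for }i\ge1\Big].
\]
Thus $\Psi$ is a positive kernel of mass at most $H$. With $\|\cdot\|$ the Euclidean norm, we measure how much a function $q$ on $\cS\times\cA$ depends on the action by
\[
\dev q(x)=\Big(\sum_a\Big\|q(x,a)-\frac1m\sum_bq(x,b)\Big\|^2\Big)^{1/2}.
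\]

\section{Comparing topologies}

Throughout the paper we fix
\[
K=400mH,\qquad \rho=K^{-2},\qquad \alpha=\frac1{144H\log_2K}.
\]
Comparing the successor features of all cumulants would ignore the reward and separate too many states. We instead let a cumulant be large only where the action matters, either for the reward or for the cumulant itself.

\begin{definition}
Let $D_z=\big(\dev(Q^u)^2+\dev(\Psi z)^2\big)^{1/2}$. A cumulant $z$ is \textbf{admissible} if $\|z(x)\|\le\rho D_z(x)$ for all $x\in\cS$. The \textbf{successor metric} is
\[
d_\Psi(s,t)=\max_a\Big(|Q^u(s,a)-Q^u(t,a)|+\sup_{z\ \mathrm{admissible}}\|\Psi z(s,a)-\Psi z(t,a)\|\Big).
\]
\end{definition}

After squaring, admissibility is linear in the inner products $\langle z(x),z(y)\rangle$. On a finite space, the supremum is therefore given by a semidefinite program. We also consider the nearly uniform policies $\Pi_\loc=\{(1-\rho)u+\rho\sigma:\sigma\in\Pi\}$ and their metric $d_\loc=d_{\Pi_\loc}$.

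\begin{theorem}\label{thm:topology}
In every MDP,
\[
d_\loc\le d_\forall,\qquad d_\forall\le6\,d_\Psi^{\,4\alpha},\qquad d_\Psi\le K^2d_\loc^{\,1/4}.
\]
In particular, the three metrics induce the same topology, and $d_\forall\le7\,d_\loc^{\,\alpha}$.
\end{theorem}

This and all later results are proved in the appendix. No continuity of the rewards or transitions is assumed.

For the second inequality, we start from $u$ and switch to a target policy wherever the current action gaps are noticeable. The gaps at the remaining states halve every $O(H)$ rounds, and the successive changes form the coordinates of one admissible cumulant. For the third, we round an admissible cumulant to random signs, and then build it from nearly uniform policies by successive corrections.

\section{Complexity of the all-policy metric}

\subsection{Finding representative policies}

The proof of Theorem~\ref{thm:topology} can be made constructive. This gives a replacement for sampled policies that comes with a guarantee.

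\begin{theorem}\label{thm:alg}
There are deterministic algorithms that, given a finite MDP, return a set $\hat\Pi$ of at most $|\cS|^2$ deterministic policies with the following properties.
\begin{enumerate}
\item[(a)] For any MDP, in time polynomial in the input length and $H$,
\[ d_{\hat\Pi}\le d_\forall\le7\,d_{\hat\Pi}^{\,\alpha}. \]
\item[(b)] For an MDP of depth $T$, in time polynomial in the input length,
\[ d_{\hat\Pi}\le d_\forall\le4(801m)^T\,d_{\hat\Pi}. \]
\end{enumerate}
\end{theorem}

In case (a), $7d_{\hat\Pi}^{\,\alpha}$ is a metric under which every Q-function is 1-Lipschitz. It is at most $7d^\alpha$ for any other metric $d$ with this property.

\subsection{Limits of approximation}

The next result shows that neither the exponential factor in (b) nor the small exponent in (a) can be avoided.

\begin{theorem}\label{thm:hard}
There is an absolute integer constant $c$ such that the following holds for each fixed $m\ge2$ and rational $\gamma\in[1/2,1)$. For every $k\ge1$, it is NP-hard to distinguish
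\[
d_\forall(s,t)=\gamma^{ck}\qquad\text{from}\qquad d_\forall(s,t)\le\gamma^{ck}m^{-k}
\]
in MDPs of depth $ck$. Deciding whether $d_\forall(s,t)$ is at least a given rational is NP-complete. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes a number $D\in[0,d_\forall(s,t)]$ with any one of these guarantees:
\begin{enumerate}
\item[(a)] $d_\forall(s,t)\le CD^{\alpha'}$, for constants $C$ and $\alpha'\ge2c/(H\ln m)$;
\item[(b)] $d_\forall(s,t)\le CD$ at a fixed depth $T\ge c$, for a constant $C<m^{\lfloor T/c\rfloor}$;
\item[(c)] $d_\forall(s,t)\le2^{|\cS|^{1-\epsilon}}D$, for a constant $\epsilon>0$.
\end{enumerate}
\end{theorem}

Table~\ref{tab} collects the two sides.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
MDPs & Guarantee & Polynomial time & NP-hard\\
\midrule
Depth $T$ & Approximation factor & $4(801m)^T$ & below $m^{\lfloor T/c\rfloor}$\\
Discounted & H\"older exponent & $1/(144H\log_2(400mH))$ & $2c/(H\ln m)$\\
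\bottomrule
\end{tabular}
\caption{Approximability of $d_\forall$. No entry depends on the number of states.}
\label{tab}
\end{table}

\subsection{State aggregation}

Define the \emph{error} of a partition of $\cS$ as the largest difference $|Q^\pi(s,a)-Q^\pi(t,a)|$ over policies, actions and states $s,t$ in a common class. This is the all-policy version of approximate abstraction \citep{abel}. Let $\mathrm{opt}_L$ be the least error of a partition with at most $L$ classes.

\begin{corollary}\label{cor:agg}
Given a finite MDP and $L$, a partition with at most $L$ classes and error at most $8\,\mathrm{opt}_L^{\alpha}$ can be found in time polynomial in the input length and $H$. For $m,\gamma,C,\alpha'$ as in Theorem~\ref{thm:hard}(a), error $C\,\mathrm{opt}_L^{\alpha'}$ cannot be guaranteed in polynomial time unless $\mathrm P=\mathrm{NP}$.
\end{corollary}

\section{Discussion}

The all-policy metric is defined by many policies and one reward. Its topology is equally well defined by one policy and many auxiliary rewards, and this second description is convex. This gives a precise sense in which auxiliary predictions under a random policy can capture every value function, provided they are weighted by how much the action matters.

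The guarantees are weak for long horizons, as Theorem~\ref{thm:hard} shows they must be in the worst case. The algorithm uses the ellipsoid method, and we make no claim about its practical speed. For episodic problems, the order $m^{\Theta(T)}$ is settled. For discounted problems, the two exponents agree up to a constant factor when $m\ge H^{\Omega(1)}$, and differ by a factor $O(\log H)$ in general. We leave this remaining factor open.

\appendix
\section*{Appendix}
\section{Proofs of the section Comparing topologies}

All functions are bounded and measurable, and inequalities between them are pointwise. For a signed measure $\nu$, we write $\nu f$ for the integral and $\|\nu\|_1$ for the total variation norm. For a real function $q$ on $\cS\times\cA$, put
\[
\pi q(x)=\sum_a\pi(a|x)q(x,a),\qquad \gap q(x)=\max_aq(x,a)-\min_aq(x,a).
\]
At each state $\gap$ is a seminorm, and $|(\pi-\pi')q|\le\gap q\le\sqrt2\dev q$. Define
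\[
g^\pi=\gap Q^\pi,\qquad w^\pi=(\pi-u)Q^\pi,\qquad\text{so that }|w^\pi|\le g^\pi\le1.
\]
Subtracting Bellman equations gives the performance difference identity \citep{kakade}
\begin{equation}\label{eq:pd}
V^{\pi'}-V^\pi=(I-\gamma P^{\pi'})^{-1}(\pi'-\pi)Q^\pi,
\end{equation}
where the inverse is a positive kernel of mass $H$. Taking $\pi'=u$ yields
\begin{equation}\label{eq:w}
w^\pi=(I-\gamma P^u)(V^\pi-V^u),\qquad Q^\pi=Q^u+\Psi w^\pi.
\end{equation}

A \emph{test} $\mu$ is a difference of two sub-probability measures on $\cS\times\cA$, so $\|\mu\|_1\le2$ and $|\mu Q^\pi|\le1$. Put
\[
\|\mu\|_\forall=\sup_{\pi\in\Pi}|\mu Q^\pi|,\qquad
\|\mu\|_\loc=\sup_{\pi\in\Pi_\loc}|\mu Q^\pi|,\qquad
\|\mu\|_\Psi=|\mu Q^u|+\sup_{z\ \mathrm{admissible}}\|\mu\Psi z\|.
\]
We prove the inequalities for all tests. The metrics are obtained from $\mu=\delta_{(s,a)}-\delta_{(t,a)}$ by maximizing over $a$.

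\subsection{From policies to cumulants}

Fix $\pi\in\Pi$. Let $\ell=\lceil8H\rceil\le9H$ and $\epsilon_j=2^{-\lfloor j/\ell\rfloor}$. Starting from $U_0=\emptyset$, let $\pi_j$ equal $\pi$ on $U_j$ and $u$ elsewhere, and set
\[
U_{j+1}=U_j\cup\{x:g^{\pi_j}(x)>\epsilon_j/(12H)\}.
\]
Write $\pi_\infty=\pi$. Let $I_k=\{k\ell,\dots,(k+1)\ell-1\}$, and let $\bar Q_k$ be the average of $Q^{\pi_i}$ over $i\in I_k$.

\begin{lemma}\label{lem:decay}
For every integer $j\ge0$ and $j\le J\le\infty$, we have $g^{\pi_J}\le\epsilon_j$ outside $U_j$. Moreover, $\|Q^\pi-\bar Q_k\|_\infty\le\frac5{24}2^{-k}$ for all $k\ge0$.
\end{lemma}

\begin{proof}
The first claim holds for $j\in I_0$ because gaps are at most $1$. Suppose it holds for $j\in I_k$. Let $\epsilon=2^{-k}$ and $J\ge(k+1)\ell$. For $i\in I_k$, the policies $\pi_J$ and $\pi_i$ agree on $U_i$. Using the hypothesis on $U_{i+1}\setminus U_i$ and the definition of $U_{i+1}$ elsewhere,
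\[
|(\pi_J-\pi_i)Q^{\pi_i}|\le\epsilon\,\mathbf 1_{U_{i+1}\setminus U_i}+\frac{\epsilon}{12H}.
\]
Apply \eqref{eq:pd} to $\pi_J$ and $\pi_i$, and average over $i\in I_k$. The kernel $(I-\gamma P^{\pi_J})^{-1}$ is the same for all $i$, and the sets $U_{i+1}\setminus U_i$ are disjoint. Passing from values to Q-functions does not increase the supremum norm of a difference, so
\[
\|Q^{\pi_J}-\bar Q_k\|_\infty\le H\Big(\frac\epsilon\ell+\frac\epsilon{12H}\Big)\le\frac{5\epsilon}{24}.
\]
The case $J=\infty$ is the second claim. Outside $U_{(k+1)\ell}$ we have $\gap\bar Q_k\le\epsilon/12$, and hence $g^{\pi_J}\le\epsilon/12+10\epsilon/24=\epsilon/2$. Since the sets increase, this proves the first claim for all $j\in I_{k+1}$.
\end{proof}

\begin{lemma}\label{lem:upper}
Every test satisfies $\|\mu\|_\forall\le6\|\mu\|_\Psi^{4\alpha}$.
\end{lemma}

\begin{proof}
For $j\ge1$, let $y_j=w^{\pi_j}-w^{\pi_{j-1}}$. This function vanishes outside $U_j$, and $\Psi y_j=Q^{\pi_j}-Q^{\pi_{j-1}}$. By \eqref{eq:pd} and Lemma~\ref{lem:decay}, $\|V^{\pi_j}-V^{\pi_{j-1}}\|_\infty\le H\epsilon_{j-1}$. So \eqref{eq:w} gives $\|y_j\|_\infty\le2H\epsilon_{j-1}\le4H\epsilon_j$.

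Put $\theta_j=K^{-4j}/\epsilon_j$. Then $\theta_0=1$ and $\theta_{j+1}\le2K^{-4}\theta_j$, which gives
\begin{equation}\label{eq:geom}
\sqrt2\sum_{i=0}^j\theta_i^{-1}\le2\theta_j^{-1}.
\end{equation}
Fix $k\ge1$ and $N=k\ell$. We claim that $z=(\theta_1y_1,\dots,\theta_Ny_N)$ is admissible. It vanishes outside $U_N$. Let $x\in U_{j+1}\setminus U_j$ with $j<N$. The first $j$ coordinates of $z(x)$ vanish, so
\[
\|z(x)\|\le\sum_{i>j}4HK^{-4i}\le8HK^{-4j-4}.
\]
On the other hand, $g^u\le\sqrt2D_z$ and $\gap(\Psi y_i)\le\sqrt2D_z/\theta_i$. Therefore
\[
\frac{\epsilon_j}{12H}<g^{\pi_j}(x)\le g^u(x)+\sum_{i=1}^j\gap(\Psi y_i)(x)\le\frac{2D_z(x)}{\theta_j},
\]
that is, $D_z(x)>K^{-4j}/(24H)$. As $192H^2\le K^2$, we get $\|z(x)\|\le\rho D_z(x)$.

Next, $|\mu\Psi y_i|\le\|\mu\Psi z\|/\theta_i$. By \eqref{eq:geom}, $|\mu Q^{\pi_j}|\le2\|\mu\|_\Psi/\theta_N$ for all $j\le N$, and the same bound holds for $|\mu\bar Q_{k-1}|$. Using Lemma~\ref{lem:decay} and $K^{4\ell}\le K^{36H}=2^{1/(4\alpha)}$, we obtain
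\[
|\mu Q^\pi|\le2^{-k}\big(1+2\cdot2^{k/(4\alpha)}\|\mu\|_\Psi\big).
\]
This also holds for $k=0$. Let $r=\|\mu\|_\Psi^{4\alpha}$. If $0<r\le1$, choose $k$ with $2^{-k-1}<r\le2^{-k}$, so that $|\mu Q^\pi|\le3\cdot2^{-k}\le6r$. If $r=0$, let $k\to\infty$. If $r>1$, there is nothing to prove.
\end{proof}

\subsection{From cumulants to nearly uniform policies}

Let $B_{xa}$ be the signed measure with $B_{xa}f=\Psi f(x,a)-\frac1m\sum_b\Psi f(x,b)$. Then $\|B_{xa}\|_1\le2H$, and $|B_{xa}f|\le\gap(\Psi f)(x)$ for real $f$. Also
\begin{equation}\label{eq:D}
D_z(x)\le m\,g^u(x)+\sum_a\|B_{xa}z\|\le m(1+2H\|z\|_\infty).
\end{equation}
In particular, any cumulant with $\|z\|\le\rho D_z+1/4$ has $\|z\|_\infty\le1/2$.

We use the rounding of \citet{krivine}, in the form given by \citet{alon}. For every finite set $Y$ of unit vectors, there are random signs $(\varsigma_y,\varsigma'_y)_{y\in Y}$ such that
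\[
\E[\varsigma_y\varsigma'_{y'}]=\tfrac2\pi\ln(1+\sqrt2)\,\langle y,y'\rangle\qquad\text{for all }y,y'\in Y.
\]
The constant exceeds $0.56$.

\begin{lemma}\label{lem:round}
For every cumulant $z$ and $\kappa\in(0,0.1]$, there is a random function $\xi:\cS\to\mathbb R$, with finitely many outcomes and $|\xi|\le\|z\|$, such that every finite signed measure $\nu$ satisfies
\[
\|\nu z\|\le2\,\E|\nu\xi|+\kappa\|\nu\|_1\|z\|_\infty.
\]
\end{lemma}

\begin{proof}
Let $h=\|z\|$, and let $Y$ be a finite $\kappa$-net of the unit sphere. Choose a measurable $e:\cS\to Y$ with $\|z-he\|\le\kappa h$, and put $\xi(x)=h(x)\varsigma_{e(x)}$. Given $\nu$, let $b=\nu(he)$ and choose $y'\in Y$ with $\langle b,y'\rangle\ge0.9\|b\|$. Then
\[
\E|\nu\xi|\ge\E[\varsigma'_{y'}\,\nu\xi]\ge0.56\langle b,y'\rangle\ge\|b\|/2.
\]
Finally, $\|\nu z-b\|\le\kappa\|\nu\|_1\|z\|_\infty$.
\end{proof}

Define two convex sets of finite sums over policies $\pi_i\in\Pi_\loc$:
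\[
\cF=\Big\{\sum_ic_iw^{\pi_i}:\sum_i|c_i|\le1\Big\},\qquad
\cG=\Big\{\sum_ic_ig^{\pi_i}:c_i\ge0,\ \sum_ic_i\le1\Big\}.
\]
For $f=\sum_ic_iw^{\pi_i}$ with $\sum_i|c_i|\le M$, equation \eqref{eq:w} gives
\begin{equation}\label{eq:dom}
|f|\le\sum_i|c_i|g^{\pi_i}\in M\cG,\qquad
\gap(\Psi f)\le\sum_i|c_i|(g^{\pi_i}+g^u)\in2M\cG.
\end{equation}
The next lemma adapts the pairs of policies of \citet{weisz} to MDPs with cycles. Cycles create an error, and it is essential that this error does not grow with $M$.

\begin{lemma}\label{lem:inject}
If $|v|\le p$ for some $p\in M\cG$, then some $f\in2K^2M\cF$ satisfies $\|v-f\|_\infty\le\|v\|_\infty/(2K)$.
\end{lemma}

\begin{proof}
Write $p=\sum_ic_ig^{\pi_i}$ and $v=\tau p$ with $|\tau|\le1$. Consider one of these policies, $\pi=(1-\rho)u+\rho\sigma$. Let $a^+(x)$ and $a^-(x)$ be the first maximizing and minimizing actions of $Q^\pi(x,\cdot)$, exchanged where $\tau(x)<0$. Define
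\begin{equation}\label{eq:pair}
\pi^\pm=(1-\rho)u+\rho\big((1-|\tau|)\sigma+|\tau|\delta_{a^\pm}\big)\in\Pi_\loc.
\end{equation}
Then $(\pi^+-\pi^-)Q^\pi=\rho\tau g^\pi$ and $|(\pi^\pm-\pi)Q^\pi|\le\rho|\tau|g^\pi$. By \eqref{eq:w}, the functions $y^\pm=w^{\pi^\pm}-w^\pi$ satisfy
\[
y^\pm=(\pi^\pm-\pi)Q^\pi+(\pi^\pm-u)\Psi y^\pm.
\]
The last term is at most $W|y^\pm|$ in absolute value, where $Wf=\rho\sum_a\Psi f(\cdot,a)$. The positive kernel $W$ has mass at most $\rho mH=1/(400K)$. Iterating gives $|y^\pm|\le\rho\sum_{j\ge0}W^j(|\tau|g^\pi)$, and so
\[
\big|\rho^{-1}(w^{\pi^+}-w^{\pi^-})-\tau g^\pi\big|\le2\sum_{j\ge1}W^j(|\tau|g^\pi).
\]
Set $f=\rho^{-1}\sum_ic_i(w^{\pi_i^+}-w^{\pi_i^-})$. The kernel $W$ does not depend on $i$, and $\sum_ic_i|\tau|g^{\pi_i}=|v|$. Hence $|f-v|\le2\sum_{j\ge1}W^j|v|\le\|v\|_\infty/(2K)$.
\end{proof}

\begin{lemma}\label{lem:iterate}
Let $h:\cS\to[0,1]$ and $\eta\ge0$. Suppose that a random function $\xi$, with finitely many outcomes and $|\xi|\le h$, satisfies
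\begin{equation}\label{eq:self}
h\le\frac{g^u+\E\gap(\Psi\xi)}{4KH}+\eta.
\end{equation}
Then for all $k\ge0$, every $v$ with $|v|\le h$ is within $\epsilon_k=K^{-k}+2\eta$, in supremum norm, of an element of $M_k\cF$, where $M_k=K^{3k}-1$.
\end{lemma}

\begin{proof}
For $k=0$, use the zero function. Assume the claim for $k$, and apply it to each outcome of $\xi$. By \eqref{eq:dom}, $\E\gap(\Psi\xi)$ is at most an element of $2M_k\cG$ plus $2H\epsilon_k$. Thus \eqref{eq:self} gives
\[
h\le p_1+\frac{\epsilon_k}{2K}+\eta,\qquad p_1\in(2M_k+1)\cG.
\]
Now write $v=f+e$ with $f\in M_k\cF$ and $\|e\|_\infty\le\epsilon_k$. Since $|e|\le h+|f|$, another use of \eqref{eq:dom} gives
\[
|e|\le p+\frac{\epsilon_k}{2K}+\eta,\qquad p\in(3M_k+1)\cG.
\]
Let $e'$ be $e$ clipped to $[-p,p]$. Then $\|e'\|_\infty\le\epsilon_k$ and $\|e-e'\|_\infty\le\epsilon_k/(2K)+\eta$. Lemma~\ref{lem:inject} provides $f'\in2K^2(3M_k+1)\cF$ within $\epsilon_k/(2K)$ of $e'$. Hence $f+f'$ is within $\epsilon_k/K+\eta\le\epsilon_{k+1}$ of $v$. It lies in $M_{k+1}\cF$, because $M_k+2K^2(3M_k+1)\le7K^2(M_k+1)-1$.
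\end{proof}

\begin{lemma}\label{lem:lower}
Every test satisfies $\|\mu\|_\Psi\le K^2\|\mu\|_\loc^{1/4}$.
\end{lemma}

\begin{proof}
Let $z$ be admissible, $h=\|z\|$ and $d=\|\mu\|_\loc\le1$. Apply Lemma~\ref{lem:round} to the measures $B_{xa}$ in \eqref{eq:D}. This gives
\[
h\le\rho m\big(g^u+2\,\E\gap(\Psi\xi)\big)+2\rho mH\kappa.
\]
Since $100\rho m=1/(4KH)$, condition \eqref{eq:self} holds with $\eta=\kappa$.

Choose a unit vector $y$ such that $v=\langle y,z\rangle$ satisfies $\mu\Psi v=\|\mu\Psi z\|$. We have $|v|\le h$, and $|\mu\Psi w^\pi|\le2d$ for $\pi\in\Pi_\loc$. By Lemma~\ref{lem:iterate},
\begin{equation}\label{eq:final}
|\mu Q^u|+\mu\Psi v\le2K^{3k}d+2H(K^{-k}+2\eta)\qquad\text{for all }k\ge0.
\end{equation}
Let $\eta=\kappa\to0$. If $d=0$, let $k\to\infty$. Otherwise take the largest $k$ with $K^{4k}d\le1$. Then $K^{3k}d\le d^{1/4}$ and $K^{-k}\le Kd^{1/4}$, and we conclude using $2+2HK\le K^2$.
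\end{proof}

Theorem~\ref{thm:topology} follows from Lemmas~\ref{lem:upper} and~\ref{lem:lower}, together with
\begin{equation}\label{eq:seven}
6(2K^2)^{4\alpha}\le6K^{12\alpha}=6\cdot2^{1/(12H)}<7.
\end{equation}

\section{Proofs of the section Complexity of the all-policy metric}

\subsection{Proof of Theorem~\ref{thm:alg}}

We use three known results.
\begin{enumerate}
\item[(F1)] Suppose the feasible set of a rational semidefinite program lies between known concentric balls of radii $r$ and $R$. Then a rational feasible point with objective within $\epsilon$ of the optimum can be found in time polynomial in the input length, $\log(R/r)$ and $\log(1/\epsilon)$ (\citealp{gls}; \citealp[Theorem~1.1]{deklerk}).
\item[(F2)] Given a rational matrix $A$, one can find in deterministic polynomial time sign vectors $x,y$ for which $x^\top Ay$ is at least $0.03$ times its maximum over sign vectors \citep{alon}.
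\item[(F3)] Suppose an infeasible system of linear inequalities, each of polynomial bit length, has a polynomial-time separation oracle. Then the ellipsoid method finds an infeasible subsystem of polynomial size in polynomial time \citep{gls}.
\end{enumerate}
We also need a form of the line theorem of \citet{dadashi}.

\begin{lemma}\label{lem:pure}
In a finite MDP, any policy can be replaced by a deterministic one without decreasing $|\mu Q^\pi|$. For rational inputs this takes polynomial time, and $\|\mu\|_\forall$ is either zero or at least $2^{-q}$, where $q$ is a fixed polynomial in the input length.
\end{lemma}

\begin{proof}
Fix the policy outside one state $x$. By Cramer's rule, $\mu Q^\pi$ is a ratio of affine functions of $\pi(\cdot|x)$ with nonvanishing denominator. Its maximum and minimum are therefore attained at single actions. Choose the best action at each state in turn. The last claim follows from Cramer's rule for a maximizing deterministic policy.
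\end{proof}

It now suffices to find, for one rational test $\mu$, a policy for which $|\mu Q^\pi|$ is large. We do this for each $\mu=\delta_{(s,a)}-\delta_{(t,a)}$, apply Lemma~\ref{lem:pure}, and keep the best policy for each pair $(s,t)$. In the analysis we may assume $\|\mu\|_\forall\ge2^{-q}$.

The first two steps are shared by both parts of the theorem. Let $\lambda=\rho$ in part (a) and $\lambda=2$ in part (b). The rational $\eta\in(0,1/4]$ is chosen below.

\paragraph{Step 1: the semidefinite program.}
Viewing measures as row vectors, maximize $(\mu\Psi)X(\mu\Psi)^\top$ over $X\succeq0$ subject to
\begin{equation}\label{eq:sdp}
X_{xx}\le\lambda^2\Big(\dev(Q^u)(x)^2+\sum_aB_{xa}XB_{xa}^\top\Big)+\eta^2\qquad(x\in\cS).
\end{equation}
The feasible points are the Gram matrices of cumulants with $\|z\|^2\le\lambda^2D_z^2+\eta^2$. They include the Frobenius ball of radius $\eta^2/2$ about $\eta^2I/2$. In part (a), feasible cumulants satisfy $\|z\|_\infty\le1/2$ by \eqref{eq:D}. In part (b), $D_z$ vanishes on $\cS_{T+1}$ and elsewhere depends on $z$ only through later layers. So \eqref{eq:D} gives $\|z\|_\infty\le(7mH)^T$ by backward induction.

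By (F1) we find a feasible $X$ within $\eta^2$ of the optimum. Let $z$ have Gram matrix $X$; it is needed only in the analysis. Compute rationals $h(x)$ and $t_{xa}\ge0$ with
\[
\|z(x)\|\le h(x)\le\|z(x)\|+\eta,\qquad \|B_{xa}z\|-\eta\le t_{xa}\le\|B_{xa}z\|.
\]
Put $v_*=h\operatorname{sign}(\mu\Psi)$. Every cumulant $z'$ with $\|z'\|\le\lambda D_{z'}$ then satisfies
\begin{equation}\label{eq:vstar}
\|\mu\Psi z'\|\le\|\mu\Psi z\|+\eta\le\mu\Psi v_*+\eta.
\end{equation}

\paragraph{Step 2: a rounding with few outcomes.}
We use the duality argument of \citet{carr}. Let $i$ range over the pairs $(x,a)$ with $t_{xa}>0$; if there are none, take $\xi=0$. For weights $\omega_i\ge0$, Lemma~\ref{lem:round} with $\kappa\to0$ shows that
\[
\max_{|\xi|\le h}\sum_i\omega_i|B_i\xi|\ge\frac12\sum_i\omega_it_i.
\]
By convexity, the maximum is attained with $|\xi|=h$. Applying (F2) to the matrix $(\omega_iB_i(y)h(y))_{i,y}$ finds such a $\xi$ with value at least $0.015\sum_i\omega_it_i$. Hence the system
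\[
\omega\ge0,\qquad\sum_i\omega_it_i=1,\qquad\sum_i\omega_i|B_i\xi|\le0.01\quad\text{whenever }|\xi|=h
\]
is infeasible and has a polynomial-time separation oracle. By (F3), a computable list of polynomially many $\xi$ already makes it infeasible. The minimax theorem gives a distribution on this list with $\E|B_i\xi|\ge t_i/100$ for all $i$, and linear programming finds one. With \eqref{eq:D} and \eqref{eq:sdp}, this yields
\begin{equation}\label{eq:algself}
h\le100\lambda m\big(g^u+\E\gap(\Psi\xi)\big)+(2+\lambda m)\eta.
\end{equation}
We call $v_*$ and the outcomes of $\xi$ the \emph{targets}.

\paragraph{Step 3 for part (a).}
By Lemma~\ref{lem:upper}, $\|\mu\|_\Psi\ge\zeta:=(2^{-q}/6)^{1/(4\alpha)}$. Choose $\eta\le\zeta/(38H)$ with bit length polynomial in $q$, $\log m$ and $H$. Let $k_*$ be the least integer with $K^{-k_*}\le\eta$.

We have $h\le1$, and \eqref{eq:algself} gives \eqref{eq:self} with slack $3\eta$. The inductive step of Lemma~\ref{lem:iterate} for $v$ uses only the current approximations of $v$ and of the outcomes of $\xi$. We can therefore run it on all targets for $k_*$ rounds. Two precautions keep the computation polynomial.

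First, before using \eqref{eq:pair}, round $\tau$ towards zero to a multiple of $2^{-b}$, where $b=\lceil\log_2(3K^{3k_*}/\eta)\rceil$. Since $p\le3K^{3k_*}$, this changes $e'=\tau p$ by at most $\eta$ and does not increase $|e'|$. The conclusion of Lemma~\ref{lem:iterate} thus holds with slack $4\eta$. After $k$ rounds, each policy has the form $(1-\rho)u+\rho\sigma$, where the entries of $\sigma$ have denominators dividing $m2^{bk}$.

Second, after round $k$, minimize $\|v-\sum_ic_iw^{\pi_i}\|_\infty$ subject to $\sum_i|c_i|\le M_k$ over the available policies, for each target $v$. This linear program has a basic optimal solution with at most $2|\cS|+1$ nonzero coefficients, of polynomial bit length. Use it as the new approximation of $v$. The error does not increase, and the number of policies in each round stays polynomial.

Let $d$ be the largest $|\mu Q^\pi|$ among $u$ and all policies produced. The derivation of \eqref{eq:final}, together with \eqref{eq:vstar}, gives
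\[
\|\mu\|_\Psi\le2K^{3k}d+2HK^{-k}+17H\eta\qquad(0\le k\le k_*).
\]
Take the largest $k\le k_*$ with $K^{4k}d\le1$. Then $K^{-k}\le\max(Kd^{1/4},\eta)$, so $\|\mu\|_\Psi\le K^2d^{1/4}+19H\eta$. By the choice of $\eta$, $\|\mu\|_\Psi\le2K^2d^{1/4}$. Lemma~\ref{lem:upper} and \eqref{eq:seven} give $\|\mu\|_\forall\le7d^\alpha$.

\paragraph{Step 3 for part (b).}
Every policy satisfies $|w^\pi|\le\sqrt2\dev(Q^u+\Psi w^\pi)\le2D_{w^\pi}$. So \eqref{eq:vstar} gives
\[
\|\mu\|_\forall\le|\mu Q^u|+\mu\Psi v_*+\eta.
\]
In this step we define $\cF$ and $\cG$ using all policies; \eqref{eq:dom} remains valid. For a target $v$, let $v^{(j)}$ equal $v$ on the last $j+1$ layers and zero elsewhere. For $j=0,\dots,T$, we construct an element of $M_j\cF$ within $\epsilon_j$ of $v^{(j)}$, where now
\[
M_j=(801m)^j-1,\qquad\epsilon_j=3m\eta(500mH)^j.
\]
On $\cS_{T+1}$ the gaps in \eqref{eq:algself} vanish, so $h\le3m\eta$ there and the zero function serves for $j=0$.

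Suppose stage $j<T$ is complete. On the layer $\cS_{T-j}$ we have $\Psi\xi=\Psi\xi^{(j)}$. On this layer, \eqref{eq:algself} and \eqref{eq:dom} therefore give
\[
h\le p+400mH\epsilon_j+3m\eta,\qquad p=\sum_ic_ig^{\pi_i}\in200m(2M_j+1)\cG.
\]
Choose $\tau$ with $|\tau|\le1$, supported on this layer, so that there $\tau p$ equals $v$ clipped to $[-p,p]$. Let $\pi_i^\pm$ equal $u$ on earlier layers and $\pi_i$ on later ones. On $\cS_{T-j}$ let it equal $(1-|\tau|)u+|\tau|\delta_{a^\pm}$, with $a^\pm$ as in Lemma~\ref{lem:inject}. Then $Q^{\pi_i^\pm}=Q^{\pi_i}$ on this and later layers, so
\[
w^{\pi_i^+}-w^{\pi_i^-}=\tau g^{\pi_i}\qquad\text{on all of }\cS.
\]
Thus $\tau p\in400m(2M_j+1)\cF$. Adding it to the approximation of $v^{(j)}$ gives an element of $M_{j+1}\cF$. As in part (a), we round $\tau$ at a cost of $\eta$ and shorten the sums by linear programming. The new error is at most $\epsilon_j+400mH\epsilon_j+3m\eta+\eta\le\epsilon_{j+1}$.

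With $d$ as before, we obtain $\|\mu\|_\forall\le2(801m)^Td+2H\epsilon_T+\eta$. We may assume $T\le|\cS|$, so an $\eta$ of polynomial bit length makes $2H\epsilon_T+\eta\le2^{-q-1}$. Then $\|\mu\|_\forall\le4(801m)^Td$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

A label cover instance is a bipartite multigraph with a map $p_e$ from left labels to right labels on each edge $e=(x,y)$. A labelling $l$ satisfies $e$ if $p_e(l(x))=l(y)$. The value of the instance is the largest fraction of edges that can be satisfied. By the PCP theorem \citep{arora} and parallel repetition \citep{raz}, for each $r$ it is NP-hard to distinguish value $1$ from value at most $2^{-\Omega(r)}$, with $7^r$ left labels and right labels $\{0,1\}^r$.

Take $r=O(\log m)$ large enough that the second value is at most $m^{-2}$. By duplicating labels, we may take the left labels to be the words in $\cA^{c_0}$, for an absolute constant $c_0$. Set $c=c_0+2$, and write $\chi_j(l)=(-1)^{\langle j,l\rangle}$ for $j,l\in\{0,1\}^r$.

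\paragraph{The gadget.}
Given two existing states $i^+$ and $i^-$, we add the following states, all with zero reward.
\begin{itemize}
\item Two states $o^+$ and $o^-$. From $o^\pm$, every action leads to $(x,\pm,\emptyset)$, where $x$ is the left end of a uniformly random edge.
\item States $(x,\pm,\omega)$, for words $\omega$ of length less than $c_0$. An action is appended to $\omega$. If this completes a word $\omega$ of length $c_0$, the next state is instead $(y,j,\pm\chi_j(p_e(\omega)))$. Here $e=(x,y)$ is a uniform edge at $x$, and $j$ is uniform in $\{0,1\}^r$.
\item States $(y,j,b)$ with $b=\pm1$. The first action leads to $i^+$ and all others lead to $i^-$.
\end{itemize}
Every trajectory from $o^\pm$ reaches $i^+$ or $i^-$ in exactly $c$ steps.

\begin{lemma}\label{lem:gadget}
Let $\Delta=V^\pi(i^+)-V^\pi(i^-)$, and let the instance have value $\vartheta$. Then
\[
|V^\pi(o^+)-V^\pi(o^-)|\le\gamma^c\sqrt\vartheta\,|\Delta|.
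\]
If $\vartheta=1$, some choice of actions in the gadget leads surely from $o^+$ to $i^+$ and from $o^-$ to $i^-$.
\end{lemma}

\begin{proof}
Given a labelling $l$ that satisfies all edges, spell $l(x)$ from $(x,\pm,\emptyset)$. At $(y,j,b)$, go to $i^+$ exactly when $b=\chi_j(l(y))$. This proves the second claim.

For the first, we use Fourier decoding as in \citet{hastad}. The values of $(y,j,1)$ and $(y,j,-1)$ lie between $\gamma V^\pi(i^-)$ and $\gamma V^\pi(i^+)$. So we can write
\[
V^\pi(y,j,b)=\gamma\big(\bar v_y(j)+b\,f_y(j)\Delta/2\big),\qquad|f_y|\le1.
\]
Let $\hat f_y(l)=\E_j[f_y(j)\chi_j(l)]$, and let $\omega_x^\pm$ be the random word that $\pi$ spells from $(x,\pm,\emptyset)$. The law of $(y,j)$ is the same from $o^+$ and $o^-$, so the terms $\bar v_y(j)$ cancel. With $e=(x,y)$ a uniform edge,
\[
V^\pi(o^+)-V^\pi(o^-)=\frac{\gamma^c\Delta}2\Big(\E\hat f_y(p_e(\omega_x^+))+\E\hat f_y(p_e(\omega_x^-))\Big).
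\]
By Parseval's identity, $\sum_l\hat f_y(l)^2\le1$. Label each $x$ by $\omega_x^+$, and independently give each $y$ the label $l$ with probability at least $\hat f_y(l)^2$. The expected fraction of satisfied edges is at least $\E[\hat f_y(p_e(\omega_x^+))^2]$, which is therefore at most $\vartheta$. The same holds for $\omega_x^-$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Start with two absorbing states of values $1$ and $0$. Stack $k$ gadgets, each using the pair $o^\pm$ of the previous one as its pair $i^\pm$, and let $s,t$ be the last pair. This MDP has depth $ck$ and size polynomial in $k$ and the instance. Actions at $s$ and $t$ have no effect. By Lemma~\ref{lem:gadget}, $d_\forall(s,t)=\gamma^{ck}$ if $\vartheta=1$, and $d_\forall(s,t)\le\gamma^{ck}m^{-k}$ if $\vartheta\le m^{-2}$. The threshold problem is in NP by Lemma~\ref{lem:pure}.

Each of the three guarantees would distinguish these cases. For (a), the inequality $\ln(1/\gamma)\le2/H$ gives $m^{-\alpha'}\le\gamma^c$. Hence
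\begin{equation}\label{eq:sep}
C(\gamma^{ck}m^{-k})^{\alpha'}\le C\gamma^{ck\alpha'}\gamma^{ck}=o(\gamma^{ck})\qquad(k\to\infty),
\end{equation}
and a large constant $k$ suffices. For (b), take $k=\lfloor T/c\rfloor$. For (c), take $k$ to be a sufficiently large power of the size of one gadget, so that $k>|\cS|^{1-\epsilon}$. \qed

\subsection{Proof of Corollary~\ref{cor:agg}}

The algorithm of \citet{gonzalez} partitions a finite metric space into at most $L$ classes whose largest diameter is at most twice the optimum. Apply it to $d_{\hat\Pi}$ from Theorem~\ref{thm:alg}(a). Since $d_{\hat\Pi}\le d_\forall$, the classes have $d_{\hat\Pi}$-diameter at most $2\,\mathrm{opt}_L$. Their error is at most $7(2\,\mathrm{opt}_L)^\alpha\le8\,\mathrm{opt}_L^\alpha$.

For the lower bound, take two Boolean formulas. Reduce each to label cover and then to a stack of $k$ gadgets, with final pairs $(s_1,t_1)$ and $(s_2,t_2)$. Let $n_0$ be the total number of states and $N=n_0+4$. For $i\in\{1,2\}$ and $1\le j\le N$, add two states with zero reward. At $b_{ij}$, the first action leads to $s_i$ and the others lead to $t_i$. At $x_{ij}$, every action leads to $b_{ij}$. Set $L=2N-1$.

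Suppose exactly one formula, say the second, is satisfiable. Form one class from the $b_{1j}$, one from the $b_{2j}$ and one from the $x_{1j}$, and leave all other states separate. This gives $n_0+3+N=L$ classes, so $\mathrm{opt}_L\le\gamma^{ck}m^{-k}$.

On the other hand, under a suitable policy, switching the action at $b_{2j}$ changes the value of $x_{2j}$ by $\gamma^{ck+2}$ and affects no other $x_{ij'}$. So $x_{2j}$ is at distance at least $\gamma^{ck+2}/2$ from each of them. By \eqref{eq:sep}, this exceeds $C\,\mathrm{opt}_L^{\alpha'}$ for a large constant $k$. Any partition into at most $L$ classes merges two of the $2N$ states $x_{ij}$. If its error is at most $C\,\mathrm{opt}_L^{\alpha'}$, both must belong to the unsatisfiable formula.

An algorithm with this guarantee would thus identify the satisfiable formula whenever exactly one of two is satisfiable. As in \citet{selman}, this decides satisfiability. Fix the variables one at a time, each time keeping the restriction that the procedure selects, or either one if it selects none. Each step preserves satisfiability, so it remains only to check the final assignment. \qed

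\end{document}
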